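# On LRU Caching for Competing Flows with Unbounded Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Quan, Ji and Shroff derived the asymptotic miss ratio of each request flow in a shared Least Recently Used (LRU) cache, assuming bounded item sizes and growth conditions on the characteristic time. We keep their model of independent requests to an infinite catalog, with regularly varying flows, and allow unbounded sizes. When the mean requested size is finite, we give two explicit conditions that imply their formula. If at least two flows have different positive indices of regular variation, these conditions are also necessary for the formula to hold for all flows. For sizes bounded away from zero and infinity, the growth conditions can simply be deleted. When the size of a requested item has a regularly varying tail, with any positive exponent, we find the exact asymptotic miss ratios, including the cases in which the formula fails.

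## I. Introduction

Request flows that share a cache evict one another's data, and a single request for a large item can displace many small ones. This paper determines when the known formula for per-flow LRU miss ratios survives this effect. For power-law sizes, it also determines what replaces the formula.

### A. Background

The main theorem of Tan, Quan, Ji and Shroff [1, Theorem 1] states that, as the capacity $x$ grows, flow $k$ has miss ratio

$$P_k(x)\sim \frac{\Gamma(\beta_k+1)}{\Phi_k(m^{\leftarrow}(x))}. \tag{1}$$

Here $\Phi_k$ is a regularly varying function of index $\beta_k$ that describes the popularity tail of the flow. The function $m(t)$ is the mean total size of the distinct items requested in a window of length $t$.

That theorem requires bounded sizes. It also requires a suitably regular function $0<\delta(x)\le1$ with

$$\frac{m^{\leftarrow}((1+\epsilon\delta(x))x)}{m^{\leftarrow}(x)}\to f(\epsilon),\qquad f(0+)=1,\qquad \log m^{\leftarrow}(x)=o(\delta(x)^2x). \tag{2}$$

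For Weibull popularities $ce^{-i^\xi}$, these conditions confine [1] to $\xi<1/3$.

### B. The role of item sizes

Three consequences of our results show the possible behaviors.

**Case 1: Comparable sizes.** If all sizes lie between two positive constants, then (1) holds without (2), whatever the other flows do.

**Case 2: Finite mean size.** Let two flows request item $i$ with probabilities proportional to $i^{-3}$ and $i^{-7}$, and let item $i$ have size $i$. Formula (1) is correct for the first flow. For the second it predicts order $x^{-3}$, while the true order is $x^{-2}$.

**Case 3: Infinite mean size.** If the requested size has tail exponent $\gamma\in(0,1)$, then $m$ is infinite and the time needed to fill the cache stays random in the limit. The miss ratios still have explicit asymptotics.

### C. Summary of contributions

(1) For arbitrary sizes with finite mean requested size, Theorem 1 gives a condition (A) on the aggregate traffic and a condition (B$_k$) on flow $k$. Under (A), formula (1) is equivalent to (B$_k$). Condition (A) is necessary once (1) holds for two flows with distinct positive indices.

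(2) Corollary 1 recovers [1, Theorem 1], and removes (2) for sizes bounded above and below. Corollary 2 gives the exact moment condition for (1) when the aggregate popularity is Zipf and the sizes are i.i.d. with finite mean.

(3) Theorem 2 gives the asymptotic miss ratio of every regularly varying flow when the requested size has a regularly varying tail with exponent $\gamma>0$. Nothing else is assumed about the competing flows.

### D. Related work

For one flow of unit-size items, Jelenković [2] found the asymptotic miss ratio under Zipf's law. Jelenković and Kang [3] treated moderately heavy tails, so we claim no novelty for a single Weibull-type flow of unit-size items. Jelenković and Radovanović analyzed size-dependent randomized LRU under Zipf's law [4]. Other extensions concern dependent requests [5], [6] and consistent hashing [7], which we do not consider.

Formula (1) is a form of the approximation of Fagin [8] and of Che, Tung and Wang [9]. Justifications of that approximation for hit probabilities appear in [10], [11]. Our concern is the relative error of a vanishing miss ratio, which rare events can dominate. A recent note [12] proposes an approximate correction for items comparable in size to the cache, but claims no limit theorem.

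Several of our tools are borrowed. The exponential representation of the LRU list is from Fill and Holst [13], and the comparison of a reuse time with a filling time is used in [1], [10]. The variance identity behind our function $D$ goes back to Karlin [14]. Truncation and stable limits are classical [16], and the proof of Theorem 2(i) adapts the single-large-jump method surveyed by Nagaev [15].

## II. Model and intuitive results

Finitely many independent Poisson flows, with rates $\nu_k>0$ summing to one, request items $i=1,2,\ldots$. Each request of flow $k$ independently selects item $i$ with probability $q_i^{(k)}$. Flows may overlap. Item $i$ has total rate $p_i=\sum_k\nu_kq_i^{(k)}>0$ and size $s_i\in(0,\infty)$. We assume $\sum_is_i=\infty$ throughout.

In stationarity, the times $E_i$ since the last requests for the items are independent exponential variables with rates $p_i$. Tag a request of flow $k$, and let $R$ be its item, which is independent of $(E_i)$. Put

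$$\sigma=E_R,\qquad M(t)=\sum_is_i\mathbf 1\{E_i\le t\},\qquad T_x=\min\{t:M(t)>x\}.$$

The items ahead of $R$ in the LRU list have total size $C_0=M(\sigma-)$. As in [1], a miss is the event $\{C_0>x\}$, so

$$P_k(x)=\mathbb P[C_0>x]=\mathbb P[\sigma>T_x].$$

Under this convention every requested item enters the list, even one larger than $x$.

The mean of $M(t)$ is $m(t)=\sum_is_i(1-e^{-p_it})$. It is finite exactly when $\sum_is_ip_i<\infty$. In that case it is continuous, concave and strictly increasing to infinity, and we write $t_x=m^{\leftarrow}(x)$.

Define

$$G_k(t)=\mathbb P[\sigma>t]=\sum_iq_i^{(k)}e^{-p_it},\qquad Q_k(t)=\sum_{i:\,p_it\le1}q_i^{(k)}.$$

**Definition 1.** Flow $k$ is *regular of index* $\beta_k\ge0$ if $Q_k\sim1/\Phi_k$, where $\Phi_k$ is regularly varying of index $\beta_k$. It is *doubling* if $\sup_{t>0}G_k(t/2)/G_k(t)<\infty$.

For a regular flow, Karamata's theorem for Laplace transforms [17, Theorem 1.7.1′] gives

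$$G_k(t)\sim\Gamma(\beta_k+1)/\Phi_k(t). \tag{3}$$

Regular flows are therefore doubling. Moreover, for every $\lambda>1$, item $i$ is counted in $Q_k(1/p_i)$ but not in $Q_k(\lambda/p_i)$. Letting $\lambda\downarrow1$ shows that a regular flow satisfies

$$\max\{q_i^{(k)}:p_it\le\ell\}=o(G_k(t))\quad\text{for each fixed }\ell>0. \tag{4}$$

By (3), formula (1) is the Che approximation

$$P_k(x)\sim G_k(t_x). \tag{5}$$

We also consider the stronger statement that the approximation identifies which requests miss:

$$\mathbb P\big[\{C_0>x\}\,\triangle\,\{\sigma>t_x\}\big]=o(G_k(t_x)). \tag{6}$$

**Intuitive description.** There are two obstacles to (5). First, $T_x$ may fail to concentrate around $t_x$. Second, a rare large item may fill the cache long before $t_x$. This is unlikely, but it evicts popular items, so it can still cause most of a flow's misses. The two conditions below exclude these obstacles in turn.

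## III. Multiple competing flows

### A. Asymptotic miss ratios

Let $v_i(t)=e^{-p_it}-e^{-2p_it}$ be the variance of $\mathbf 1\{E_i\le t\}$. It satisfies

$$v_i(t)\le p_it,\qquad v_i(\lambda t)\le\lambda v_i(t)\ \ (\lambda\ge1),\qquad v_i(t)\ge p_it/5\ \ (p_it\le1). \tag{7}$$

Put $D(t)=m(2t)-m(t)=\sum_is_iv_i(t)$. For $b>0$, split $D=D_b+D^b$, where

$$D_b(t)=\sum_i\min(s_i,b)\,v_i(t),\qquad D^b(t)=\sum_i(s_i-b)^+\,v_i(t).$$

The two conditions are

$$\kappa_\lambda(t):=\inf_{b>0}\frac{b+D^b(\lambda t)}{D_b(t)}\longrightarrow0\quad\text{as }t\to\infty,\text{ for every }\lambda\in(1,2], \tag{A}$$

and

$$J_k(x):=\sum_{i:\,p_it_x\le1}p_i\int_0^{t_x/2}\mathbf 1\{m(t)+s_i>x\}\,G_k(t)\,dt=o(G_k(t_x)). \tag{B$_k$}$$

**Theorem 1.** *Assume $\sum_is_ip_i<\infty$.*

*(i) Suppose that (A) holds and flow $k$ is doubling. Then $\liminf_{x\to\infty}P_k(x)/G_k(t_x)\ge1$, and the statements (5), (6) and (B$_k$) are equivalent. All three hold if the flow is regular with $\beta_k<1$.*

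*(ii) If (6) holds for one regular flow of positive index, then (A) holds.*

*(iii) If (5) holds for two regular flows with distinct positive indices, then (A) holds.*

The proof is in Section VI-C. For a regular flow of positive index, (6) is thus equivalent to (A) together with (B$_k$). If all flows are regular and two have distinct positive indices, then (1) holds for all flows if and only if (A) and every (B$_k$) hold.

To compare with [1], order the items of a flow by nonincreasing $p_i$. The popularity hypotheses of [1] are that $q_n/q_{n+1}\to1$ and $\sum_{i\ge n}q_i\sim1/\Phi_k(1/p_n)$, with $\Phi_k$ regularly varying and asymptotically nondecreasing. Consecutive tail sums are then asymptotically equal. Sandwiching $t$ between consecutive values of $1/p_n$ shows that the flow is regular.

Also, [1] uses $\tilde m(t)=\sum_is_i(1-(1-p_i)^t)\ge m(t)$ in place of $m$. For $\lambda>1$, all but finitely many terms of

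$$m(\lambda t)-\tilde m(t)=\sum_is_i\big((1-p_i)^t-e^{-\lambda p_it}\big)$$

are positive. For large $t$, a single term with sufficiently small $p_i$ outweighs the exceptions. Hence $\tilde m^{\leftarrow}(x)\sim t_x$, and either function may be used in (1) and (2).

**Corollary 1.** *Let $\sup_is_i<\infty$. If $D(t)\to\infty$, then (5) and (6) hold for every doubling flow. The condition $D(t)\to\infty$ follows from (2). It also holds, without (2), whenever $\inf_is_i>0$ and some flow is regular.*

*Proof.* Take $b=\sup_is_i$. Then $\kappa_\lambda(t)\le b/D(t)\to0$. For $t\le t_x/2$ and large $x$ we have $x-m(t)\ge D(t_x/2)>b$, so $J_k(x)=0$. Theorem 1(i) applies.

Under (2), choose $\epsilon>0$ with $f(\epsilon)<2$. Eventually $D(t_x)\ge\epsilon\delta(x)x\ge\epsilon\delta(x)^2x$, which tends to infinity.

Finally, let $s_*=\inf_is_i>0$ and let flow $k$ be regular. If $\beta_k>0$, the items with $1/2<p_it\le1$ carry $q^{(k)}$-mass $Q_k(t)-Q_k(2t)\asymp G_k(t)$. By (4), their number tends to infinity. By (7), each contributes at least $s_*/10$ to $D(t)$. If $\beta_k=0$, then $p_i\ge\nu_kq_i^{(k)}$ gives $D(t)\ge s_*\nu_ktQ_k(t)/5\to\infty$. ∎

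In the next result the sizes are drawn once, and miss ratios are computed conditionally on them.

**Corollary 2.** *Let $p_i\sim ci^{-\alpha}$ with $\alpha>1$, and let the sizes be i.i.d. copies of a positive variable $S$ with $\mathbb ES<\infty$. For a regular flow $k$, put*

$$\psi(y)=\left(\frac1{G_k(y^\alpha)}\int_0^{y^\alpha}G_k(t)\,dt\right)^{1/\alpha}.$$

*If $\mathbb E\psi(S)<\infty$, then (1) holds almost surely, with $t_x\sim c^{-1}\big(x/(\Gamma(1-1/\alpha)\,\mathbb ES)\big)^\alpha$. Otherwise (1) fails almost surely.*

The proof is in Section VI-D. If $\Phi_k(t)$ is asymptotic to a multiple of $t^\beta$, the condition takes the following form.

| Index | Condition for (1) |
|---|---|
| $\beta<1$ | nothing beyond $\mathbb ES<\infty$ |
| $\beta=1$ | $\mathbb E[S(\log^+S)^{1/\alpha}]<\infty$ |
| $\beta>1$ | $\mathbb ES^\beta<\infty$ |

### B. Power-law item sizes

Let $r(y)=\sum_{i:\,s_i>y}p_i$ be the probability that a request is for an item larger than $y$. Suppose that $r$ is regularly varying of index $-\gamma<0$. Fix a continuous nondecreasing function $a(t)\ge1$ with $t\,r(a(t))\to1$. Define

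$$\hat m(t)=m(t)\quad(\gamma>1),\qquad \hat m(t)=\sum_i\min(s_i,a(t))(1-e^{-p_it})\quad(\gamma=1),$$

and let $\hat t_x=\hat m^{\leftarrow}(x)$.

**Theorem 2.** *Let $r$ be regularly varying of index $-\gamma<0$, and let flow $k$ be regular of index $\beta$.*

*(i) If $\gamma\ge1$, then*

$$P_k(x)\sim\frac{\Gamma(\beta+1)}{\Phi_k(\hat t_x)}+\int_0^{\hat t_x/2}t\,r(x-\hat m(t))\,|G_k'(t)|\,dt. \tag{8}$$

*If also $\beta>1$ and $\liminf_{t\to\infty}\hat m(2t)/\hat m(t)>1$, the integral is asymptotic to $r(x)\sum_iq_i^{(k)}/p_i$. Condition (A) holds whenever $\gamma>1$.*

*(ii) If $\gamma<1$ and $\beta<1$, then*

$$P_k(x)\sim\frac{\Gamma(1-\beta)\,\Gamma(1-\gamma)^\beta}{\Gamma(1-\gamma\beta)}\cdot\frac{\Gamma(\beta+1)}{\Phi_k(1/r(x))}. \tag{9}$$

*(iii) If $\gamma<1$ and $\beta\ge1$, then*

$$P_k(x)\sim r(x)\int_0^{1/r(x)}G_k(t)\,dt. \tag{10}$$

The proof is in Section VI-E. In Case 2 of the introduction, $\gamma=2$, $m(t)$ is asymptotic to a multiple of $t^{2/3}$, and the indices are $2/3$ and $2$. For the second flow, the two terms of (8) have orders $x^{-3}$ and $x^{-2}$.

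## IV. Pooling and separation

Let flow 1 request unit-size items with Zipf exponent $\alpha>1$. With any fixed private fraction of the cache, its miss ratio has order $x^{1-\alpha}$.

Now pool it with a disjoint flow whose requested size has a regularly varying tail of exponent $\gamma\in(0,1)$. Flow 1 has index $1-1/\alpha$, so (9) gives a miss ratio of order $r(x)^{1-1/\alpha}$. Its decay exponent falls from $\alpha-1$ to $\gamma(\alpha-1)/\alpha$. This happens however small the fixed rate of the competing flow is.

## V. Conclusion

For sizes bounded above and below, the formula of [1] needs only regular variation of the flow. For general sizes with finite mean, it is governed by (A) and (B$_k$). For power-law sizes, (8)–(10) give the miss ratios whether or not the formula holds.

We have not decided whether (5) for a single flow of positive index forces (A). For one flow, we prove that implication only from (6). Policies that refuse to admit large items are outside the model.

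## VI. Proofs

We drop the flow index when possible and write $g=-G'$ and $p(\mathcal L)=\sum_{i\in\mathcal L}p_i$. Positive constants $c,C$ may change from line to line. Three standard results are used.

- **Karamata's theorem** [17, §1.5.6]. Let $f$ be locally bounded and regularly varying of index $-\theta$. Then $\int_0^zf\sim zf(z)/(1-\theta)$ if $\theta<1$, and $\int_z^\infty f\sim zf(z)/(\theta-1)$ if $\theta>1$. If $\theta\ge1$, then $\int_0^zf$ is slowly varying and $zf(z)=o(\int_0^zf)$.
- **Potter's bounds** [17, Theorem 1.5.6]. If $f$ is also positive and monotone, then for each $\epsilon>0$ and all $1\le t\le u$, we have $c(t/u)^{\theta+\epsilon}\le f(u)/f(t)\le C(t/u)^{\theta-\epsilon}$.
- **Bennett's inequality** [18]. If $Y$ is a sum of independent variables in $[0,h]$ with finite mean, then $\mathbb P[Y-\mathbb EY\ge z]\le(e\operatorname{Var}Y/(zh))^{z/h}$ for $z>0$.

### A. From the filling time to the miss ratio

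Let $M_{-i}$ denote $M$ with item $i$ omitted. Conditioning on $R$ and $E_R$ gives, for $u\le\infty$,

$$\mathbb P[C_0>x,\ \sigma\le u]=\sum_i\int_0^uq_ip_ie^{-p_it}\,\mathbb P[M_{-i}(t)>x]\,dt\le\int_0^u\mathbb P[M(t)>x]\,g(t)\,dt. \tag{11}$$

In particular, $P_k(x)\le\mathbb EG(T_x)$.

Suppose that $G(t/2)\le\Lambda G(t)$ for all $t$. Since $ze^{-z/2}\le1$,

$$tg(t)\le\Lambda G(t),\qquad\text{and hence}\qquad G(t)\le(u/t)^\Lambda G(u)\quad(t\le u). \tag{12}$$

For an event $\mathcal E$ determined by $(E_i)$, splitting the items at $p_it=\ell$ gives

$$\mathbb P[\sigma>t,\ \mathcal E]\le e^\ell G(t)\mathbb P[\mathcal E]+e^{-\ell/2}G(t/2).$$

Choosing $e^\ell=\mathbb P[\mathcal E]^{-2/3}$, we obtain

$$\mathbb P[\sigma>t,\ \mathcal E]\le(1+\Lambda)\,\mathbb P[\mathcal E]^{1/3}G(t). \tag{13}$$

**Lemma 1.** *Let the flow be doubling, and let $T_x/\tau_x\to1$ in probability for deterministic $\tau_x$. Put $W(x)=\mathbb P[C_0>x,\ \sigma\le\tau_x/2]$. Then both $P_k(x)-G(\tau_x)$ and $\mathbb P[\{C_0>x\}\triangle\{\sigma>\tau_x\}]$ equal $W(x)+o(G(\tau_x))$.*

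*Proof.* For $\lambda\in(1,2]$,

$$\mathbb P[C_0\le x,\ \sigma>\tau_x]\le G(\tau_x)-G(\lambda\tau_x)+\mathbb P[\sigma>\tau_x,\ T_x>\lambda\tau_x],$$

$$\mathbb P[C_0>x,\ \tau_x/2<\sigma\le\tau_x]\le G(\tau_x/\lambda)-G(\tau_x)+\mathbb P[\sigma>\tau_x/2,\ T_x\le\tau_x/\lambda].$$

Apply (12) and (13), let $x\to\infty$, and then let $\lambda\downarrow1$. Both left sides are $o(G(\tau_x))$, which proves the lemma. ∎

Define $U(t)=\sum_iq_i\mathbf 1\{E_i>t\}$, so that $\mathbb EU(t)=G(t)$ and $P_k(x)=\mathbb EU(T_x)$. For a regular flow,

$$U(t)/G(t)\to1\quad\text{in probability}. \tag{14}$$

Indeed, by (4), the part of $U(t)$ with $p_it\le\ell$ has variance $o(G(t)^2)$. The remainder has mean at most $\Lambda e^{-\ell/2}G(t)$, and $\ell$ is arbitrary.

**Lemma 2.** *Let the flow be regular of index $\beta$. Suppose that, along a sequence, $\tau_x\to\infty$ and $\tau_x/T_x$ converges in law to a finite variable $Z$. If $\beta=0$, assume $Z>0$ almost surely. Then*

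$$\liminf P_k(x)/G(\tau_x)\ge\mathbb EZ^\beta.$$

*The ratio converges to $\mathbb EZ^\beta$ if, for some $\beta'>\beta$,*

$$\mathbb P[T_x\le t]\le C(t/\tau_x)^{\beta'}\qquad(1\le t\le\tau_x). \tag{15}$$

*Proof.* By (14) and monotonicity, $U(z\tau_x)/G(\tau_x)\to z^{-\beta}$ in probability, uniformly on compact subsets of $(0,\infty)$. For $\beta>0$, monotonicity also controls large $z$. Thus $U(T_x)/G(\tau_x)$ converges in law to $Z^\beta$, and Fatou's lemma gives the lower bound.

Likewise, $G(T_x)/G(\tau_x)$ converges in law to $Z^\beta$. For $\beta<\beta''<\beta'$, Potter's bounds dominate it by $1+C(\tau_x/\max(T_x,1))^{\beta''}$. This family is uniformly integrable by (15). Now use $P_k(x)\le\mathbb EG(T_x)$. ∎

### B. Concentration of the filling time

In this subsection $m$ is finite. Write $M=M_b+M^b$ and $m=m_b+m^b$, using the sizes $\min(s_i,b)$ and $(s_i-b)^+$. By concavity,

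$$m_b(\lambda t)-m_b(t)\ge(\lambda-1)D_b(t),\qquad1<\lambda\le2. \tag{16}$$

**Lemma 3.** *For any weights $0\le s_i\le b$, any $0<t\le u$ and any $y\ge0$,*

$$\mathbb P[M(t)\ge m(u)+y]\le(t/u)^{y/b}.$$

*Proof.* The function $\varphi_i(\theta)=\log\mathbb E\exp(\theta s_i\mathbf 1\{E_i\le t\})$ is convex and vanishes at zero. At $\theta=b^{-1}\log(u/t)$,

$$\varphi_i(\theta)\le\theta\varphi_i'(\theta)=\theta s_i\frac{\omega}{1+\omega},\qquad \omega=e^{\theta s_i}(e^{p_it}-1)\le\frac ut(e^{p_it}-1)\le e^{p_iu}-1.$$

Hence $\sum_i\varphi_i(\theta)\le\theta m(u)$. Markov's inequality gives the bound $e^{-\theta y}$. ∎

**Lemma 4.** *Assume (A) and fix $\lambda\in(1,2]$. There are sets $\mathcal L_x\subset\{i:p_it_x\le1\}$ with $t_xp(\mathcal L_x)\to0$, and numbers $n_x\to\infty$, with the following properties for large $x$.*

*(a) Every $i$ with $p_it_x\le1$ and $s_i>x-m(t_x/\lambda)$ belongs to $\mathcal L_x$.*

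*(b) For $0<t\le t_x/\lambda$,*

$$\mathbb P[M(t)>x,\ E_i>t\text{ for all }i\in\mathcal L_x]\le(\lambda t/t_x)^{n_x}.$$

*Proof.* Let $u=t_x/\lambda$. By (A), choose $b=b(x)$ and $\eta=\eta(x)\to0$ with $b+D^b(t_x)\le\eta^2D_b(u)$. Put $h=\eta D_b(u)$, so that $b\le\eta h$ and $D^b(t_x)\le\eta h$. Define

$$\mathcal L_x=\{i:p_it_x\le1,\ s_i>h\},\qquad n_x=(\lambda-1)/\eta-1.$$

By (7), $(1-\eta)h\,t_xp(\mathcal L_x)/5\le D^b(t_x)\le\eta h$. Therefore $t_xp(\mathcal L_x)\to0$.

By (16), $x-m(u)\ge(\lambda-1)h/\eta>h$, which proves (a).

On the event in (b), only items with $p_it_x>1$ contribute to $M^h(t)$. For these items $e^{-p_it_x}\le2v_i(t_x)$. Since $D^h\le D^b$,

$$M^h(t)\le\sum_{p_it_x>1}(s_i-h)^+\le m^h(t_x)+2D^h(t_x)\le m^h(t_x)+h.$$

Using $x=m_h(t_x)+m^h(t_x)$, (16) and $D_h(u)\ge h/\eta$, we get

$$M_h(t)>m_h(t_x)-h\ge m_h(u)+n_xh.$$

Lemma 3, applied to $M_h$, proves (b). ∎

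**Lemma 5.** *Condition (A) holds if and only if $T_x/t_x\to1$ in probability.*

*Proof.* Assume (A) and fix $\lambda\in(1,2]$. Lemma 4 gives

$$\mathbb P[T_x\le t_x/\lambda^2]\le\lambda^{-n_x}+t_xp(\mathcal L_x)\to0.$$

For $t=t_x$, choose $b$ with $b+D^b(\lambda t)=o(D_b(t))$. We have

$$\operatorname{Var}M_b(\lambda t)\le2bD_b(t),\qquad\mathbb E|M^b(\lambda t)-m^b(\lambda t)|\le2D^b(\lambda t).$$

Thus $(M(\lambda t)-m(\lambda t))/D_b(t)\to0$ in probability. Since $m(\lambda t)-x\ge(\lambda-1)D_b(t)$, it follows that $\mathbb P[T_x\le\lambda t_x]\to1$.

Conversely, assume $T_x/t_x\to1$. Then $\mathbb P[m(t/\mu)<M(t)\le m(\mu t)]\to1$ for every $\mu>1$. Fix $\lambda\in(1,2]$, $K>0$ and $0<\delta<(\lambda-1)/2$. Let

$$I=((\lambda-\delta)t,(2\lambda+\delta)t]\subset(t,5t],$$

and write $M(I)$ and $m_b(I)$ for increments over $I$. Then

$$\mathbb P[M(I)>D(\lambda t)]\to1. \tag{17}$$

Each item satisfies $\mathbb P[E_i\in I]\le\min(4v_i(t),3/4)$, and $1-z\ge e^{-2z}$ on $[0,3/4]$. So if a set of items has $\sum v_i(t)\le K$, then with probability at least $e^{-8K}$ none of its $E_i$ lies in $I$. By (17), the whole catalog must have $\sum_iv_i(t)>K$ for large $t$.

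As $b$ runs over $(0,\infty)$, the ratio $D_b(t)/b$ decreases continuously from $\sum_iv_i(t)$ to zero. Choose $b$ with $D_b(t)=Kb$. Then $\sum_{s_i>b}v_i(t)\le K$.

The items with $s_i\le b$ contribute to $M(I)$ independently of the larger ones, with mean at most $m_b(I)$. Markov's inequality therefore gives

$$\mathbb P[M(I)\le(1+\delta)m_b(I)]\ge e^{-8K}\frac{\delta}{1+\delta}.$$

Together with (17), this implies $D(\lambda t)\le(1+\delta)m_b(I)$ for large $t$.

By concavity, $m_b'\le2D_b(t)/((\lambda-1)t)$ on $I$. Hence

$$m_b(I)\le D_b(\lambda t)+\frac{4\delta D_b(t)}{\lambda-1}.$$

Using $D_b(\lambda t)\le2D_b(t)$, we conclude that $D^b(\lambda t)\le10\delta D_b(t)/(\lambda-1)$. Thus $\limsup\kappa_\lambda(t)\le1/K+10\delta/(\lambda-1)$. Let $K\to\infty$ and $\delta\to0$. ∎

### C. Proof of Theorem 1

For part (i), apply Lemmas 5 and 1 with $\tau_x=t_x$. They give the lower limit, and show that each of (5) and (6) is equivalent to $W(x)=o(G(t_x))$. In Steps 1 and 2, take $\mathcal L_x$ and $n_x$ from Lemma 4 with $\lambda=2$.

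By Lemma 4(a), every item contributing to $J_k(x)$ lies in $\mathcal L_x$. Thus $J_k(x)\le p(\mathcal L_x)\int_0^{t_x}G$. For a regular flow with $\beta<1$, this is $o(G(t_x))$ by Karamata's theorem.

**Step 1: (B$_k$) implies $W(x)=o(G(t_x))$.** Define

$$\overline W(x)=\int_0^{t_x/2}\mathbb P[M(t)>x]g(t)\,dt,\qquad\Theta(x)=1+\sup_{0\le y\le x}\frac{\mathbb EG(T_y)}{G(t_y)}.$$

Then $W\le\overline W$ by (11), and $\Theta$ is finite and nondecreasing. For $t\le t_x/2$, Lemma 4(b) and a union bound give

$$\mathbb P[M(t)>x]\le(2t/t_x)^{n_x}+t\sum_{i\in\mathcal L_x}p_i\,\mathbb P[M(t)>x-s_i]. \tag{18}$$

By (12), the first term contributes at most $\Lambda2^\Lambda G(t_x)/(n_x-\Lambda)$ to $\overline W(x)$.

Fix $i\in\mathcal L_x$ and put $u_i=t_{(x-s_i)^+}\le t_x$. Split the next integral at $u_i$. Below $u_i$, use $t\le u_i$ and the definition of $\Theta$. Above $u_i$, use (12). This gives

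$$\int_0^{t_x/2}t\,\mathbb P[M(t)>x-s_i]g(t)\,dt\le\Theta(x)u_iG(u_i)+\Lambda\int_{u_i}^{t_x}G\le2\Lambda\Theta(x)\int_{u_i}^{2t_x}G,$$

where the last step uses $uG(u)\le\Lambda\int_u^{2u}G$.

For $t>0$, the inequality $t>u_i$ is equivalent to $m(t)+s_i>x$. Also, $\int_{t_x/2}^{2t_x}G\le2\Lambda t_xG(t_x)$. Summing over $i$ yields

$$\overline W(x)\le o(G(t_x))+2\Lambda\Theta(x)\big(J_k(x)+2\Lambda t_xp(\mathcal L_x)G(t_x)\big)=o\big(\Theta(x)G(t_x)\big). \tag{19}$$

Since $\mathbb EG(T_x)\le\overline W(x)+\Lambda G(t_x)$, there is $x_0$ such that

$$\Theta(x)\le\max\{\Theta(x_0),\ 1+\Lambda+\Theta(x)/2\}\qquad(x\ge x_0).$$

So $\Theta$ is bounded, and (19) gives the claim.

**Step 2: $W(x)=o(G(t_x))$ implies (B$_k$).** Let $\mathcal N$ be the event that $E_j>t_x$ for all $j\in\mathcal L_x$. Then $\mathbb P[\mathcal N]\to1$. By Lemma 5, $\mathbb P[M(2t)>m(t)]\to1$ as $t\to\infty$.

By (13), there is a fixed $t_*>0$ with the following property. For large $x$ and all $t>0$, with $t'=\max(t,t_*)$,

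$$\mathbb P[\sigma>2t',\ M(2t')>m(t'),\ \mathcal N]\ge G(2t')/2\ge cG(t). \tag{20}$$

Take $i\in\mathcal L_x$ and $t\le t_x/2$ with $m(t)+s_i>x$. For large $x$ we have $2t'\le t_x$. Consider the event

$$\{R\ne i,\ \sigma>2t',\ M_{-i}(2t')>m(t'),\ E_j>t_x\text{ for all }j\in\mathcal L_x\setminus\{i\}\}.$$

It is independent of $E_i$. By (20), its probability is at least $cG(t)-q_i\ge cG(t)-eG(t_x)$.

If this event occurs and $E_i=t$, then $M(2t')>x$, so the request misses. Moreover, $i$ is then the only member of $\mathcal L_x$ with $E_i\le t_x$, so different items give disjoint events. The density of $E_i$ on $[0,t_x/2]$ is at least $p_i/e$. Integrating over $t$ and summing over $i$ gives

$$\mathbb P[C_0>x,\ \mathcal N^c]\ge(c/e)J_k(x)-t_xp(\mathcal L_x)G(t_x).$$

By (13), the left side is at most $W(x)+o(G(t_x))$. This proves (B$_k$) and completes part (i).

**Step 3: Part (ii).** The probability in (6) equals $\mathbb E|U(T_x)-U(t_x)|$. Fix $\lambda>1$. If $T_x\notin[t_x/\lambda,\lambda t_x]$, then

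$$|U(T_x)-U(t_x)|\ge\min\{U(t_x/\lambda)-U(t_x),\ U(t_x)-U(\lambda t_x)\}.$$

By (14), the right side divided by $G(t_x)$ tends in probability to $1-\lambda^{-\beta}>0$. Thus (6) forces $T_x/t_x\to1$ in probability. Lemma 5 gives (A).

**Step 4: Part (iii).** Let the indices be $0<\beta_1<\beta_2$, and let $q,Q,U$ refer to flow 2. We first establish (15).

Apply Lemma 3 to the weights $q_i\mathbf 1\{p_iu\le1\}$. Their sum is $Q(u)$, and their maximum is $o(Q(u))$ by (4). The mean weight requested within time $u/4$ is at most $Q(u)/4$. Consequently,

$$\mathbb P[U(t)<Q(u)/2]\le(4t/u)^{N(u)}\qquad(t\le u/4),$$

where $N(u)\to\infty$. Since $P_2(x)\ge\mathbb E[U(t);\,T_x\le t]$,

$$\mathbb P[T_x\le t]\le2P_2(x)/Q(u)+(4t/u)^{N(u)}.$$

For $1\le t\le t_x$ and small $\epsilon>0$, choose $u=4t^{1-\epsilon}t_x^\epsilon\in[4t_x^\epsilon,4t_x]$. By (5) and Potter's bounds,

$$\mathbb P[T_x\le t]\le C(t/t_x)^{(1-\epsilon)(\beta_2-\epsilon)}+(t/t_x)^{\epsilon N(u)}.$$

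Here $N(u)\to\infty$ uniformly in $t$. So (15) holds for large $x$, with $\tau_x=t_x$ and some $\beta'>\beta_1$.

In particular, $t_x/T_x$ is tight. For any subsequential limit $Z$, Lemma 2 and (5) give

$$\mathbb EZ^{\beta_1}=1,\qquad\mathbb EZ^{\beta_2}\le1.$$

Strict convexity of $z\mapsto z^{\beta_2/\beta_1}$ forces $Z=1$ almost surely. Lemma 5 gives (A). ∎

### D. Proof of Corollary 2

All statements about the sizes hold almost surely. Clearly $\sum s_ip_i<\infty$ and $\sum s_i=\infty$. If $f\ge0$ and $\mathbb Ef(S)<\infty$, the strong law and dominated convergence give

$$\sum_if(s_i)(1-e^{-p_it})=\int_0^\infty e^{-z}\sum_{p_i\ge z/t}f(s_i)\,dz=(\mathbb Ef(S)+o(1))\,\Gamma(1-1/\alpha)(ct)^{1/\alpha}.$$

Taking $f(s)=s$ gives the stated form of $t_x$. Taking $f(s)=\min(s,b)$ and $f(s)=(s-b)^+$, for integer $b$, gives

$$\limsup_{t\to\infty}\kappa_\lambda(t)\le\frac{2\,\mathbb E(S-b)^+}{\mathbb E\min(S,b)}.$$

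So (A) holds, and it remains to decide (B$_k$).

The function $\psi$ is increasing and regularly varying. Also, $x-m(t_x/2)\ge c_1x$ for some $c_1>0$ and large $x$. Hence

$$J_k(x)/G(t_x)\le C\,r(c_1x)\,\psi(c_1x)^\alpha.$$

Suppose $\mathbb E\psi(S)<\infty$. By the strong law,

$$\epsilon(y):=\sup_n\frac1n\sum_{i\le n}\psi(s_i)\mathbf 1\{s_i>y\}\to0\qquad(y\to\infty).$$

The $l$th index with $s_i>y$, if it exists, is at least $l\psi(y)/\epsilon(y)$. Summing over $l$ gives $r(y)\le C(\epsilon(y)/\psi(y))^\alpha$, and (B$_k$) follows.

Suppose instead that $\mathbb E\psi(S)=\infty$. By Borel–Cantelli, $\psi(s_i)/i\to\infty$ along a subsequence, whereas $s_i=o(i)$. Along this subsequence take $x=s_i\to\infty$. Then $p_it_x\to0$, and item $i$ alone gives

$$\frac{J_k(x)}{G(t_x)}\ge\frac{p_i}{G(t_x)}\int_0^{t_x/2}G\asymp\left(\frac{\psi(s_i)}i\right)^\alpha\to\infty.$$

Thus (B$_k$) fails. Theorem 1(i) completes the proof. ∎

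### E. Proof of Theorem 2

For every $\lambda>1$ we have $p_i\le r(s_i/\lambda)-r(s_i)$. Regular variation therefore implies

$$\max\{p_i:s_i>y\}=o(r(y)). \tag{21}$$

**Step 1: Concentration when $\gamma\ge1$.** Write $a=a(t)$ and $d(t)=D_{a(t)}(t)$. Fix $\epsilon\in(0,1)$. By (21), $v_i(t)\sim p_it$ uniformly over items with $s_i>\epsilon a$. Thus

$$d(t)=\int_0^a\sum_{s_i>z}v_i(t)\,dz\ge(1-o(1))\,a\int_\epsilon^1z^{-\gamma}dz.$$

Since $\epsilon$ is arbitrary, $d(t)/a(t)\to\infty$. The function $a$ is regularly varying, so (7) and (16) give

$$\hat m(\lambda t)-\hat m(t)\ge(\lambda-1)d(t),\qquad d(\lambda t)\le Cd(t)\qquad(1<\lambda\le2). \tag{22}$$

For $z\ge a$, let $Y_z$ be the part of $M(t)$ due to items with $s_i\le z$. Since $tr(a)\le C$, Potter's bounds give

$$t\sum_{a<s_i\le z}s_ip_i\le t\,a\,r(a)+t\int_a^zr\le C\sqrt{az}.$$

If $\gamma>1$, then also $0\le m(t)-m_a(t)\le t\int_a^\infty r\le Ca$. Comparing $\mathbb EY_z$ with $m_a(t)$, and splitting the variance at size $a$, we obtain for all $t>0$

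$$|\mathbb EY_z-\hat m(t)|\le C\sqrt{az},\qquad\operatorname{Var}Y_z\le a\,d(t)+Cz\sqrt{az}. \tag{23}$$

Take $z=d(t)$ with $t$ large. Then $\mathbb P[M(t)\ne Y_z]\le tr(z)\to0$, so $(M(t)-\hat m(t))/d(t)\to0$ in probability. By (22), $T_x/\hat t_x\to1$ in probability. For $\gamma>1$, Lemma 5 now gives (A).

Let $H(x)$ denote the integral in (8). By Lemma 1 with $\tau_x=\hat t_x$, formula (8) will follow from

$$W(x)=(1+o(1))H(x)+o(G(\hat t_x)). \tag{24}$$

For $0<t\le\hat t_x/2$, put $y=y(t)=x-\hat m(t)$. By (22), $y\ge d(t)$. For bounded $t$, we have $y\to\infty$. Hence $y/a\to\infty$ uniformly over this range of $t$. It follows that $tr(\epsilon y)\to0$ uniformly for each $\epsilon>0$. For $a\le z\le y$, (23) becomes

$$\mathbb EY_z=\hat m(t)+o(y),\qquad\operatorname{Var}Y_z\le Cy^2\sqrt{a/y}. \tag{25}$$

**Step 2: Upper bound in (24).** Fix $\epsilon\in(0,1/4)$ and $\delta>0$, and put $h=\epsilon y/(2\gamma+4)$. Call item $i$ present if $E_i\le t$. If $M(t)>x$, at least one of three events occurs:

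- an item larger than $(1-2\epsilon)y$ is present;
- two items larger than $h$ are present;
- $Y_h>\hat m(t)+2\epsilon y$.

By (25) and Bennett's inequality,

$$\mathbb P[M(t)>x]\le tr((1-2\epsilon)y)+(tr(h))^2+O((a/y)^{\gamma+2}).$$

For $t\ge\delta$, Potter's bounds give $tr(y)\ge c_\delta(a/y)^{\gamma+1}$. Therefore, uniformly on $[\delta,\hat t_x/2]$,

$$\mathbb P[M(t)>x]\le\big((1-2\epsilon)^{-\gamma}+o(1)\big)\,tr(y).$$

In (11), the range $t<\delta$ contributes at most $\mathbb P[M(\delta)>x]\le(2^\gamma+o(1))\delta r(x)$. On the other hand, $H(x)\ge r(x)\int_0^1tg(t)\,dt$. Letting $\delta,\epsilon\downarrow0$ proves $\limsup W(x)/H(x)\le1$.

**Step 3: Lower bound in (24).** By (25), $Y_y\ge\hat m(t)-\epsilon y$ with probability $1-o(1)$, uniformly in $t$. Independently, an item larger than $(1+2\epsilon)y$ is present with probability $1-e^{-tr((1+2\epsilon)y)}$. When both events occur, $M_{-i}(t)>x$ for every $i$ with $s_i\le\epsilon y$.

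The remaining items satisfy

$$\sum_{s_i>\epsilon y}q_ip_ie^{-p_it}\le r(\epsilon y)G(t).$$

The equality in (11), together with $tr(\epsilon y)\to0$, now gives

$$W(x)\ge\big((1+2\epsilon)^{-\gamma}-o(1)\big)H(x)-o(1)\int_0^{\hat t_x/2}r(y(t))G(t)\,dt.$$

Put $u=\hat t_x/2$. Since $r(y(t))$ is nondecreasing in $t$, the last integral satisfies

$$\int_0^ur(y(t))G(t)\,dt=\mathbb E\int_0^{\min(\sigma,u)}r(y(t))\,dt\le H(x)+u\,r(y(u))G(u)=H(x)+o(G(\hat t_x)).$$

Letting $\epsilon\downarrow0$ completes the proof of (24), and hence of (8).

If $\liminf\hat m(2t)/\hat m(t)>1$, then $y(t)\ge cx$ throughout the range. So $r(y(t))/r(x)$ is bounded, and it tends to one for each fixed $t$. If also $\beta>1$, then $\int_0^\infty tg(t)\,dt=\sum_iq_i/p_i<\infty$. Dominated convergence finishes part (i).

**Step 4: Part (ii).** Let $\gamma<1$ and $\rho=r(x)$. By Karamata's theorem,

$$\mathbb E\sum_i\min(s_i,x)\mathbf 1\{E_i\le t\}\le t\int_0^xr\le Ct\rho x. \tag{26}$$

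Markov's inequality gives $\mathbb P[T_x\le t]\le Ct\rho$. This is (15) with $\tau_x=1/\rho$ and $\beta'=1$.

Fix $z,\delta>0$. Consider the points $s_i/x>\delta$ for which $E_i\le z/\rho$. They occur independently, with uniformly vanishing probabilities by (21). Their expected number above $w\ge\delta$ tends to $zw^{-\gamma}$. By the Poisson limit theorem, they converge to a Poisson process on $(\delta,\infty)$ with intensity $z\gamma w^{-\gamma-1}dw$.

The smaller items contribute to $M(z/\rho)/x$ a mean of at most

$$\frac z{\rho x}\int_0^{\delta x}r\longrightarrow\frac{z\delta^{1-\gamma}}{1-\gamma}.$$

Letting $\delta\downarrow0$ shows that $M(z/\rho)/x$ converges in law to $z^{1/\gamma}\Xi$. Here $\Xi$ is the positive stable variable with

$$\mathbb Ee^{-\theta\Xi}=\exp(-\Gamma(1-\gamma)\theta^\gamma).$$

Its law is continuous, and $\{\rho T_x\le z\}=\{M(z/\rho)>x\}$. Hence $\tau_x/T_x$ converges in law to $\Xi^\gamma$.

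For $\beta<1$, Lemma 2 gives $P_k(x)\sim G(1/\rho)\,\mathbb E\Xi^{\gamma\beta}$. The moment equals one if $\beta=0$. Otherwise,

$$\mathbb E\Xi^{\gamma\beta}=\frac{\gamma\beta}{\Gamma(1-\gamma\beta)}\int_0^\infty\frac{1-\mathbb Ee^{-\theta\Xi}}{\theta^{1+\gamma\beta}}\,d\theta=\frac{\Gamma(1-\beta)\Gamma(1-\gamma)^\beta}{\Gamma(1-\gamma\beta)}.$$

With (3), this proves (9).

**Step 5: Part (iii).** Let $L(z)=\int_0^zG$. Since $\beta\ge1$, the function $L$ is slowly varying and $zG(z)=o(L(z))$. Fix $\epsilon,\delta\in(0,1)$.

Suppose that $M(t)>x$ and no present item exceeds $(1-\epsilon)x$. Then the sum of $s_is_j$ over ordered pairs of distinct present items is at least $\epsilon x^2$. By independence, (26) and Markov's inequality,

$$\mathbb P[M(t)>x]\le tr((1-\epsilon)x)+C(t\rho)^2/\epsilon.$$

Use this in (11) for $t\le\delta/\rho$. Since $\int_0^ztg(t)\,dt\le L(z)$,

$$P_k(x)\le\big((1-\epsilon)^{-\gamma}+C\delta/\epsilon+o(1)\big)\rho L(\delta/\rho)+G(\delta/\rho).$$

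For the lower bound, note that $\min\{E_j:s_j>x\}$ is exponential with rate $\rho$. A request for an item with $s_i\le x$ therefore misses with probability at least $\rho/(\rho+p_i)$. Items with $s_i>x$ have $p_i\le\rho$, so their total $q$-mass is at most $eG(1/\rho)$. Hence

$$P_k(x)\ge\rho\int_0^\infty e^{-\rho t}G(t)\,dt-eG(1/\rho)\ge e^{-\delta}\rho L(\delta/\rho)-eG(1/\rho).$$

Divide both bounds by $\rho L(1/\rho)$. Let $x\to\infty$, then $\delta\downarrow0$, and then $\epsilon\downarrow0$. This proves (10). ∎
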